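# How Fast Is Gossip Flooding? Copying versus Swapping in the Distributed Estimation of U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate a $U$-statistic by gossip, a network has to move observations so that pairs of them can meet. The GoSta algorithm moves them by swapping. The obvious alternative is flooding, in which a node keeps everything it receives and forwards a uniformly chosen item. We determine how fast flooding spreads data. On every connected graph with $n$ nodes, the mean arrival time at any node is at least $1/(2+2\ln n)$ times its value under swapping. On graphs with doubling volume growth, the time to travel a distance $r$ is of order $r$ times the volume of a ball of radius $r$. On a $d$-dimensional grid, the copies of an observation thus cover a distance of order $t^{1/(d+1)}$ in time $t$, against $t^{1/2}$ for a single swapped copy. On vertex-transitive graphs with many observations per node, flooding converges to an explicit time change of first-passage percolation. As a consequence, on the two-dimensional torus any estimator built from the kernel values that flooding makes available needs $\Omega(n^{5/2})$ iterations to reach a small constant worst-case error, while GoSta needs $O(n^2)$.

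## 1 Introduction

Many statistics of interest in sensor and peer-to-peer networks, such as the Gini mean difference or the area under the ROC curve, are averages of a kernel over pairs of observations. A general kernel can only be evaluated on observations held at the same place. A gossip algorithm for such a $U$-statistic must therefore transport the data themselves.

Colin, Bellet, Salmon and Clémençon [4] considered two ways of doing so at equal communication cost. In their GoSta algorithm, two communicating nodes *swap* an observation. In their *gossip-flooding* baseline, memory is unlimited and the two nodes *copy* to each other an observation drawn from all those they have collected. GoSta did slightly better in their experiments, which they read as evidence for its additional averaging step. The two transport mechanisms were not compared. One would expect copying to win that comparison easily, since it sets an epidemic against a single random walk.

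In this paper, we show that this expectation is wrong. Each stored observation lowers the rate at which all the others are forwarded, so the epidemics slow one another down. We prove that on no network does flooding deliver observations faster than swapping, on average, by more than a logarithmic factor. We then find its speed up to constants on all graphs with doubling volume growth, where it can be polynomially slower. We also find its speed exactly on vertex-transitive graphs, in the limit of many observations per node. Finally, we show that no averaging step can repair the loss.

Section 2 defines the two mechanisms and Section 3 discusses earlier work. The results are stated in Section 4 and applied to standard networks in Section 5. The proofs are in the appendix.

## 2 Background

### 2.1 Definitions and Notations

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, $|E|$ undirected edges, maximum degree $\Delta$, diameter $D$ and Laplacian $L$. For $f:V\to\mathbb R$, let
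$$\mathcal E(f)=f^\top Lf=\sum_{\{u,w\}\in E}(f(u)-f(w))^2 .$$
For real $r\geq 0$, $B(v,r)$ is the closed ball in the graph distance and $\mathrm{vol}(v,r)=|B(v,r)|$.

Given an integer $\kappa$, we call $G$ *$\kappa$-doubling* if $\mathrm{vol}(v,2r)\le\kappa\,\mathrm{vol}(v,r)$ for all $v$ and all real $r>0$. Balls of radius less than 1 are singletons, so in this case
$$\Delta<\kappa\qquad\text{and}\qquad \mathrm{vol}(v,r)\le\kappa^{1+\log_2 r}\quad(r\ge1).\tag{1}$$
Grids and tori are doubling, with $\kappa$ depending only on the dimension.

We write $x_+=\max(x,0)$ and $\ell_n=1+\ln n$, and $\mathrm{Poi}(x)$ denotes a Poisson variable of mean $x$.

### 2.2 Problem Statement

Each node starts with $k\ge1$ observations. The $kn$ observations carry distinct *labels*, and $o(a)$ is the node at which label $a$ starts. Each edge is activated by an independent Poisson clock of rate 1. Successive activations (*iterations*) are thus uniform draws from $E$, and time $t$ corresponds to $\mathrm{Poi}(|E|t)$ iterations.

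> **Algorithm 1** Data propagation by flooding or by swapping [4]
>
> 1. Each node $v$ initializes $S_v$ to the set of its $k$ labels.
> 2. When the edge $\{u,w\}$ is activated, draw $a\in S_u$ and $b\in S_w$ uniformly and independently.
> 3. *Flooding:* set $S_u\gets S_u\cup\{b\}$ and $S_w\gets S_w\cup\{a\}$.
> 4. *Swapping:* instead of step 3, move $a$ from $S_u$ to $S_w$ and $b$ from $S_w$ to $S_u$.

Under flooding, let $m_v(t)=|S_v(t)|$ and let $\tau_a(v)$ be the time at which $v$ first stores $a$. A label stored at $u$ is transmitted to each neighbor of $u$ at rate $1/m_u(t)$.

Under swapping, each label performs a random walk with generator $-L/k$. Let $\sigma_a(v)$ be the time of its first visit to $v$, and let $\tilde m_v(t)=|\{a:\sigma_a(v)\le t\}|$. For $k=1$, this is the motion of the auxiliary observations in both the synchronous and the asynchronous versions of GoSta.

We ask how large $\tau_a(v)$ is and how it compares with $\sigma_a(v)$. For $k=1$, with observation $X_v$ at node $v$, we also ask what this implies for the estimation of
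$$\hat U_n(H)=\frac1{n^2}\sum_{u,w\in V}H(X_u,X_w).$$

## 3 Related Work

Randomized gossip for sample means is analyzed in [2]. Gossip algorithms for $U$-statistics begin with [12] and [4], and variance bounds for GoSta are given in [5]. The flooding baseline is studied in [4] by simulation only.

In the literature on multi-message dissemination, the flooding rule is called random message selection or random push. On the complete graph, all-to-all dissemination by this rule takes $\Theta(n\log n)$ rounds; see [7, 14] and the account in [3], which also records an $\Omega(n^2)$ bound for the ring. Network coding removes these losses [1, 7, 8].

The closest result to ours is Theorem 2 of Chen, Shakkottai and Andrews [3], for planar random geometric networks. They inject a new message at a time when every node is *assumed* to hold at least $w$ others, with $w$ superpolylogarithmic. They show that it needs more than $w^{1-\varepsilon}\sqrt{n/(128\log n)}$ rounds to spread. The insight that stored messages impede new ones is theirs. In our setting all observations start together, so the loads $m_v(t)$ are part of the unknown: they determine the speeds, which in turn determine the loads. We know of no earlier two-sided estimate of individual arrival times on grids, no scaling limit, and no comparison with random walks on general graphs.

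Our Lemma 1 is inspired by Lyons, Pemantle and Peres [11], who bound the mean first-passage time of a *single* epidemic from below by the effective resistance. We also use standard path counting from first-passage percolation, and Kurtz's fluid-limit method [9].

## 4 The Speed of Flooding

### 4.1 Arbitrary Networks

**Theorem 1.** *For every connected graph, every $k\ge1$, every node $v$ and every $t>0$,*
$$\sum_a\mathbb E\,\tau_a(v)\ \ge\ \frac1{2\ell_n}\sum_a\mathbb E\,\sigma_a(v)
\qquad\text{and}\qquad
\mathbb E\,m_v(t)\ \le\ 4\,\mathbb E\,\tilde m_v(\ell_nt).$$

*Proof.* See Appendix B.1.

No assumption is made on degrees or geometry. Up to the stated factors, a node that forgets every observation it passes on sees as many distinct observations as it would if the whole network remembered everything.

**Remark 1.** On trees with $k=1$, the factor $1/(2\ell_n)$ can be replaced by $1/2$, and this constant is optimal (Appendix B.1).

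### 4.2 Networks with Doubling Volume Growth

**Theorem 2.** *For every $\kappa$ there are $c,C>0$ with the following property. Let $G$ be $\kappa$-doubling and $k\ge1$. Let $a$ be a label with origin $o$, and let $v$ be at distance $r\ge1$ from $o$. With probability at least $1-Ce^{-\sqrt r/3}$,*
$$c\,k\,r\,\mathrm{vol}(o,r)\ \le\ \tau_a(v)\ \le\ C\,k\,r\,\mathrm{vol}(o,r).$$

*Proof.* See Appendix B.2.

Informally, once labels have traveled a distance $r$, a node holds about $k\,\mathrm{vol}(o,r)$ of them, and each further step takes that long. This reasoning is circular, and the process is not monotone, since accelerating one label delays the others. The proof breaks the circle with a lower bound on the loads that holds on every graph (Lemma 2).

For $k=1$ on the $d$-dimensional torus of side $N$, Theorem 2 gives arrival times of order $r^{d+1}$. Summing over labels, $\mathbb E\,m_v(t)$ is of order $t^{d/(d+1)}$ for $1\le t\le N^{d+1}$. Flooding is therefore diffusive in dimension one and subdiffusive in every higher dimension.

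### 4.3 Many Observations per Node

Give the edges independent exponential lengths of mean 1, and let $T(o,v)$ be the resulting shortest-path distance. On a vertex-transitive graph, the functions
$$\varphi(s)=\mathbb E\,|\{v:T(o,v)\le s\}|,\qquad \Theta(s)=\int_0^s\varphi(x)\,dx$$
do not depend on $o$.

**Theorem 3.** *Let $G$ be vertex-transitive and let $k\to\infty$. For a label $a$ with origin $o$ and any node $v$, the variable $\tau_a(v)/k$ converges in distribution to $\Theta(T(o,v))$. Moreover,*
$$\frac1{k^2}\sum_a\mathbb E\,\tau_a(v)\ \longrightarrow\ \int_0^\infty\varphi(s)\,\big(n-\varphi(s)\big)\,ds .$$

*Proof.* See Appendix B.3.

In this limit each observation spreads as an ordinary epidemic, on a clock that is slowed by the mean size of the epidemic.

### 4.4 Consequences for Estimation

Let $k=1$. A *flooding-based estimator at time $t$* is any function, possibly randomized, of

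- the communication history of the labels up to time $t$, and
- the values $H(X_a,X_b)$ for all pairs $a,b$ stored at a common node at time $t$.

This class contains the baseline of [4], the same baseline with an averaging step, and a central server that collects every available kernel value for free.

**Theorem 4.** *Let $G$ be $\kappa$-doubling and let $H(x,y)=|x-y|$. There are $c,C>0$ depending only on $\kappa$ such that:*

*(i) For every flooding-based estimator $Z$ at a time $t\le c\,nD$, there is a sample in $\{-1,0,1\}^n$ for which*
$$\mathbb P\big(|Z-\hat U_n(H)|\ge2\kappa^{-4}\big)\ \ge\ \tfrac12-Ce^{-\sqrt D/5}.$$

*(ii) At time $4nD$, every node stores the whole sample with probability at least $1-n^2e^{-D}$.*

*Proof.* See Appendix B.4.

By (1), the probability in (ii) tends to 1 as $D\to\infty$. For a worst-case placement of the data, a rough estimate thus costs as much as the exact value, namely order $|E|\,nD$ iterations.

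**Comparison to GoSta.** The next bound is routine and in the spirit of [5]. We prove it because we need its dependence on the size of the network.

**Proposition 5.** *On the $d$-dimensional torus of side $N\ge4$, with $|H|\le1$, the estimates of synchronous GoSta after $j$ iterations satisfy*
$$\frac1n\sum_v\mathbb E\big(Z_v(j)-\hat U_n(H)\big)^2\le C_d\,\frac{nN^2}{j}.$$

*Proof.* See Appendix C.

At any fixed small accuracy, GoSta therefore needs fewer iterations than flooding by a factor of order at least $n^{1-1/d}$, while storing two observations per node.

## 5 Examples

We report no simulations, and instead evaluate the results on three families of networks.

• *Cycle.* Here $\varphi(s)=\mathbb E\min(1+\mathrm{Poi}(2s),n)$, so the limit in Theorem 3 is asymptotic to $\int_0^{n/2}2s(n-2s)\,ds=n^3/12$. For swapping,
$$k^{-2}\sum_a\mathbb E\,\sigma_a(v)=\sum_{x=0}^{n-1}\frac{x(n-x)}2=\frac{n^3-n}{12}.$$
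As $k\to\infty$ and then $n\to\infty$, the two mechanisms tie, including the leading constant.

• *Torus.* Table 1 collects the orders of magnitude for $k=1$. The hitting times of the random walk are classical [10, Ch. 10].

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Mean arrival time, flooding | $n^2$ | $n^{3/2}$ | $n^{1+1/d}$ |
| Mean arrival time, swapping | $n^2$ | $n\log n$ | $n$ |
| Iterations needed by flooding | $n^3$ | $n^{5/2}$ | $n^{2+1/d}$ |
| Iterations sufficient for GoSta | $n^3$ | $n^2$ | $n^{1+2/d}$ |

*Table 1: Tori with $n$ nodes. The last two rows refer to a small constant worst-case error.*

On $\mathbb Z^d$, the shape theorem [6, 13] gives a norm $|\cdot|_\star$ such that $T(0,x)/|x|_\star\to1$ almost surely as $|x|\to\infty$. If $\omega$ is the volume of its unit ball, then $\varphi(s)\sim\omega s^d$. Letting $k$, then $N$, then $|x|$ tend to infinity in Theorem 3, the time needed for a displacement $x$ is equivalent to $k\,\omega\,|x|_\star^{d+1}/(d+1)$.

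• *Expander.* Let $G$ be vertex-transitive, and suppose that every set $A$ with $|A|\le n/2$ has at least $\eta|A|$ outgoing edges. Comparison with a Yule process of rate $\eta$ gives $\varphi(s)\ge\frac14\min(e^{\eta s},n)$. Hence $\Theta^{-1}(\theta)\le1+\ln(4\theta)/\eta$ for $1\le\theta\le n/4$. In the limit of Theorem 3, by time $k\theta$ an observation has spread only as far as an unimpeded epidemic does in time $O(\log\theta)$.

## 6 Conclusion

When observations are forwarded uniformly at random, unlimited memory speeds up their average delivery by at most a logarithmic factor, and on grids of dimension two or more it slows it down polynomially. Two questions remain open. We do not know whether the logarithm in Theorem 1 is necessary on any graph. We also do not know whether the lattice constant obtained for $k\to\infty$ remains exact for $k=1$, where we have only the order of magnitude.

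## References

[1] C. Avin, M. Borokhovich, K. Censor-Hillel, Z. Lotker. Order optimal information spreading using algebraic gossip. *PODC*, 2011.

[2] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.

[3] Y. Chen, S. Shakkottai, J. G. Andrews. On the role of mobility for multi-message gossip. arXiv:1204.3114.

[4] I. Colin, A. Bellet, J. Salmon, S. Clémençon. Extending gossip algorithms to distributed estimation of U-statistics. *NIPS*, 2015. arXiv:1511.05464.

[5] I. Colin, A. Bellet, S. Clémençon, J. Salmon. On gossip algorithms for machine learning with pairwise objectives. *TMLR*, 2026. arXiv:2603.24128.

[6] J. T. Cox, R. Durrett. Some limit theorems for percolation processes with necessary and sufficient conditions. *Ann. Probab.*, 1981.

[7] S. Deb, M. Médard, C. Choute. Algebraic gossip: a network coding approach to optimal multiple rumor mongering. *IEEE Trans. Inf. Theory*, 2006.

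[8] B. Haeupler. Analyzing network coding gossip made easy. *STOC*, 2011.

[9] T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.*, 1970.

[10] D. A. Levin, Y. Peres, E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

[11] R. Lyons, R. Pemantle, Y. Peres. Resistance bounds for first-passage percolation and maximum flow. *J. Combin. Theory Ser. A*, 1999.

[12] K. Pelckmans, J. Suykens. Gossip algorithms for computing U-statistics. *IFAC Workshop on Estimation and Control of Networked Systems*, 2009.

[13] D. Richardson. Random growth in a tessellation. *Proc. Cambridge Philos. Soc.*, 1973.

[14] S. Sanghavi, B. Hajek, L. Massoulié. Gossiping with multiple messages. *IEEE Trans. Inf. Theory*, 2007.

# Appendix

## A Preliminary Results

The three lemmas below concern flooding on an arbitrary connected graph. Since $m_u\le kn$, each $\tau_a(v)$ is stochastically dominated by a sum of $D$ independent exponential variables of mean $kn$. In particular it is finite almost surely.

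The first lemma bounds the total progress of all labels by a Dirichlet energy.

**Lemma 1.** *For all $f:V\to\mathbb R$ and $\lambda>0$,*
$$\mathbb E\sum_a\max_{v\in V}\big(f(v)-f(o(a))-\lambda\tau_a(v)\big)_+\ \le\ \frac{\ell_n\,\mathcal E(f)}{2\lambda}.$$

*Proof.* For an ordered pair $(u,w)$ of neighbors, let $W_a(u,w)$ be the delay between $\tau_a(u)$ and the first transmission of $a$ from $u$ to $w$. Put $\rho_a(u)=m_u(\tau_a(u))$.

Loads never decrease, so after $\tau_a(u)$ these transmissions occur at rate at most $1/\rho_a(u)$. Given the history $\mathcal F$ up to $\tau_a(u)$, we thus have $\mathbb P(W_a(u,w)\le x\mid\mathcal F)\le x/\rho_a(u)$. For $\delta>0$ this yields
$$\mathbb E\big[(\delta-\lambda W_a(u,w))_+\mid\mathcal F\big]=\int_0^\delta\mathbb P\big(\lambda W_a(u,w)\le y\mid\mathcal F\big)\,dy\le\frac{\delta^2}{2\lambda\rho_a(u)}.\tag{2}$$

A node gains at most one label per activation. As $a$ varies, $\rho_a(u)$ therefore takes the value $k$ exactly $k$ times, and each of $k+1,\dots,kn$ once. On every trajectory,
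$$\sum_a\frac1{\rho_a(u)}=1+\sum_{j=k+1}^{kn}\frac1j\le\ell_n.\tag{3}$$

Now fix $a$ and $v$, and trace back from $v$ the senders of the first copies of $a$. This gives a self-avoiding path $o(a)=u_0,\dots,u_p=v$ with $\tau_a(v)=\sum_iW_a(u_{i-1},u_i)$. Hence
$$\big(f(v)-f(o(a))-\lambda\tau_a(v)\big)_+\le\sum_{(u,w)}\big(f(w)-f(u)-\lambda W_a(u,w)\big)_+,$$
where the sum is over all ordered pairs of neighbors. The right side does not depend on $v$, and each edge contributes only in the direction in which $f$ increases. Take expectations, sum over $a$, and apply (2) and (3). ∎

The second lemma shows that a node must fill up. Either its surroundings are lightly loaded and labels travel fast, or they are heavily loaded and have many labels to offer.

**Lemma 2.** *Let $r\ge0$ and $M$ be integers with $1\le M\le k\,\mathrm{vol}(v,r)$. Then*
$$\mathbb E\,(M-m_v(t))_+\le M\,\mathbb P\big(\mathrm{Poi}(t/M)<r\big)\le M\,2^{r-1}e^{-t/(2M)}.$$
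*In particular $\mathbb P(m_v(t)\le M/2)\le2^re^{-t/(2M)}$, and this last bound also holds for real $r\ge0$.*

*Proof.* Let $N_j(t)$ be the number of labels stored somewhere in $B(v,j)$, so that $N_0=m_v$.

A label counted in $N_{j+1}$ but not in $N_j$ is stored at some node $u$ at distance $j+1$ from $v$. This node has a neighbor in $B(v,j)$ and satisfies $m_u\le N_{j+1}$. The label thus enters $B(v,j)$ at rate at least $1/N_{j+1}$. An activation raises $N_j$ by at most one, so $N_j$ increases at rate at least $1-N_j/N_{j+1}$.

Put $Y_j=(M-N_j)_+$ and $N'=\min(N_{j+1},M)$. If $N_j<M$, then $Y_j$ decreases by one at rate at least
$$1-\frac{N_j}{N'}\ \ge\ \frac{N'-N_j}{M}=\frac{Y_j-Y_{j+1}}M .$$
If $N_j\ge M$, then $Y_j=Y_{j+1}=0$. The functions $y_j(t)=\mathbb E\,Y_j(t)$ therefore satisfy
$$y_j'\le(y_{j+1}-y_j)/M,\qquad y_j(0)\le M\quad(j<r),\qquad y_r\equiv0 .$$
The functions $M\,\mathbb P(\mathrm{Poi}(t/M)<r-j)$ satisfy the same relations with equality. Grönwall's inequality and downward induction on $j$ give the first bound.

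The second bound follows from $\mathbb E\,2^{-\mathrm{Poi}(x)}=e^{-x/2}$, and the tail bound from Markov's inequality. For real $r$, apply the result to $\lfloor r\rfloor$. ∎

The third lemma converts lower bounds on loads into a speed limit.

**Lemma 3.** *Let $a$ be a label with origin $o$ and let $r\ge1$ be an integer. Let $\mu$ be a deterministic positive step function on $(0,t]$, and put $\Lambda=\int_0^tds/\mu(s)$. Let $\mathcal G$ be the event that $m_u(s-)\ge\mu(s)$ for all $u\in B(o,r)$ and $0<s\le t$. Then*
$$\mathbb P\big(\mathcal G,\ a\text{ reaches distance }r\text{ from }o\text{ by time }t\big)\le(\Delta\Lambda)^r/r!\,.$$

*Proof.* Call a transmission from $u$ at time $s$ *regular* if $m_u(s-)\ge\mu(s)$. Regular transmissions of $a$ along a given directed edge have intensity at most $1/\mu(s)$.

On the event in question, there are a path of $r$ edges starting at $o$ and times $s_1<\dots<s_r\le t$ such that $a$ is regularly transmitted along the $i$-th edge at time $s_i$. For a fixed path, let $\Xi_i(s)$ count the tuples $s_1<\dots<s_i\le s$ of this kind for its first $i$ edges, with $\Xi_0=1$. The intensity bound gives
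$$\mathbb E\,\Xi_i(s)\le\int_0^s\mathbb E\,\Xi_{i-1}(x)\,\frac{dx}{\mu(x)},$$
so $\mathbb E\,\Xi_r(t)\le\Lambda^r/r!$. There are at most $\Delta^r$ paths. ∎

## B Proofs for Flooding

### B.1 Proof of Theorem 1 and Remark 1

*Mean arrival times.* Let $h(u)$ be the mean hitting time of $v$ from $u$ for the walk with generator $-L$. Then $h(v)=0$ and $Lh=1$ off $v$, so $\mathcal E(h)=\sum_uh(u)$. A swapped label moves $k$ times more slowly, which gives
$$\sum_a\mathbb E\,\sigma_a(v)=k^2\mathcal E(h).$$
Lemma 1 with $f=-h$ and $\lambda=\ell_n/k$ yields
$$k\,\mathcal E(h)-\frac{\ell_n}k\sum_a\mathbb E\,\tau_a(v)\le\frac k2\,\mathcal E(h).$$
Rearranging proves the first inequality.

*Number of labels received.* Put $s=\ell_nt$. Define $f(u)=\mathbb E\,e^{-\sigma_a(v)/s}$ for any label $a$ with origin $u$, and let $F=k\sum_uf(u)$. Then $f(v)=1$ and $Lf=-(k/s)f$ off $v$. Hence
$$\mathcal E(f)=(f-\mathbf 1)^\top Lf=\frac ks\sum_uf(u)(1-f(u))\le\frac Fs .$$
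With $\lambda=1/(2t)$ we have
$$\big(1-f(o(a))-\lambda\tau_a(v)\big)_+\ge\tfrac12\mathbb I_{\{\tau_a(v)\le t\}}-f(o(a)).$$
Lemma 1 now gives $\frac12\mathbb E\,m_v(t)-F\le\ell_nt\,F/s=F$, that is, $\mathbb E\,m_v(t)\le4F$.

Let $R(x)=\mathbb E\,\tilde m_v(x)$. Then $F=\mathbb E\,R(s\xi)$, where $\xi$ is exponential of mean 1. If $L_v$ denotes $L$ with row and column $v$ deleted, then
$$R(x)=kn-k\,\mathbf 1^\top e^{-xL_v/k}\mathbf 1 .$$
This function is concave because $L_v$ is symmetric. Jensen's inequality gives $F\le R(s)$. ∎

*Trees.* Let $k=1$ and root the tree at $v$. For an edge $e=(u,w)$ directed toward $v$, let $n_e$ be the size of the subtree at $u$. Then $h(u)-h(w)=n_e$, so $\sum_a\mathbb E\,\sigma_a(v)=\sum_en_e^2$.

The $n_e$ labels of this subtree must cross $e$ to reach $v$. Their values $\rho_a(u)$ are distinct positive integers, and $\mathbb E\,W_a(u,w)\ge\mathbb E\,\rho_a(u)$. Thus
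$$\sum_a\mathbb E\,\tau_a(v)\ge\sum_e\frac{n_e(n_e+1)}2\ge\frac12\sum_a\mathbb E\,\sigma_a(v).$$

For optimality, take a path of $p$ edges starting at $v$ and attach $n-p-1$ leaves to its other end, with $p\to\infty$ and $p=o(n)$. Then $\sum_en_e^2\sim n^2p$. Fix $\varepsilon>0$. Apply Lemma 2 with $r=p+1$ and $M=\min\big(n,\lfloor t/((1+\varepsilon)p)\rfloor\big)$ whenever $M\geq1$. Concentration of the Poisson law gives
$$\sum_a\mathbb E\,\tau_a(v)=\int_0^\infty\big(n-\mathbb E\,m_v(t)\big)\,dt\le(1+\varepsilon+o(1))\,\frac{n^2p}2 .\qquad∎$$

### B.2 Proof of Theorem 2

All constants depend only on $\kappa$.

*Lower bound.* We show that there are $c_1,C_1>0$ such that, for every label $a$ with origin $o$ and every integer $r\ge1$,
$$\mathbb P\big(a\text{ reaches distance }r\text{ from }o\text{ by time }c_1kr\,\mathrm{vol}(o,r)\big)\le C_1e^{-\sqrt r/2}.\tag{4}$$
By increasing $C_1$, we may assume that $r$ is large. Put $K=k\,\mathrm{vol}(o,r)$ and $J=\lfloor\log_2r\rfloor+1$. For $0\le j\le J$, define
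$$r_j=2^{-j}r,\qquad M_j=\lceil\kappa^{-j-1}K\rceil,\qquad t_j=2M_j(r_j+\sqrt r).$$
The times $t_j$ decrease with $j$, and $M_j\le\kappa M_{j+1}$.

If $u\in B(o,r)$, then $B(o,r)\subseteq B(u,2r)$, and doubling gives $M_j\le k\,\mathrm{vol}(u,r_j)$. In particular $M_J\le k$, because $r_J<1$. By Lemma 2,
$$\mathbb P\big(m_u(t_j)\le M_j/2\big)\le2^{r_j}e^{-r_j-\sqrt r}\le e^{-\sqrt r}.\tag{5}$$

Fix an integer $j_0$ with $2^{j_0}\ge16e^2\kappa^2$. For large $r$ we have $j_0<J$. Define $\mu=M_J$ on $(0,t_J]$, and $\mu=M_{j+1}/2$ on $(t_{j+1},t_j]$ for $j_0\le j<J$. We apply Lemma 3 with $t=t_{j_0}$.

Loads are nondecreasing and at least $k$. By (5) and (1),
$$\mathbb P(\mathcal G^c)\le(J+1)\,\kappa^{1+\log_2r}e^{-\sqrt r}.$$
Moreover, for large $r$,
$$\Lambda\le4\kappa\sum_{j=j_0}^J(r_j+\sqrt r)\le8\kappa\,2^{-j_0}r+4\kappa(J+1)\sqrt r\le\frac r{e^2\kappa}.$$
Hence $(\Delta\Lambda)^r/r!\le(e\kappa\Lambda/r)^r\le e^{-r}$. Finally, $t_{j_0}\ge c_1rK$ with $c_1=2\kappa^{-1}(2\kappa)^{-j_0}$. This proves (4), and with it the lower bound.

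*Upper bound.* Fix a shortest path $o=u_0,\dots,u_r=v$, and put
$$R=\lceil8\kappa^3/c_1\rceil\,r,\qquad K'=k\,\mathrm{vol}(o,R),\qquad t=c_1RK'/\kappa^2 .$$
By doubling, $t\le Ckr\,\mathrm{vol}(o,r)$. We first bound the loads along the path at time $t$.

Let $b$ be a label whose origin is at distance $j\ge R$ from $u_i$. Then $B(o,R)\subseteq B(o(b),4j)$, so $t\le c_1kj\,\mathrm{vol}(o(b),j)$. By (4) and (1), the expected number of such labels in $S_{u_i}(t)$ is at most
$$k\sum_{j\ge R}\kappa^{1+\log_2j}\,C_1e^{-\sqrt j/2}\le k\,C_2e^{-2\sqrt r/5}.$$
All other labels start in $B(u_i,R)\subseteq B(o,2R)$, so there are at most $\kappa K'$ of them. Since $k\le\kappa K'$, Markov's inequality gives
$$\mathbb P\big(m_{u_i}(t)>2\kappa K'\text{ for some }i<r\big)\le r\,C_2e^{-2\sqrt r/5}.\tag{6}$$

Let $I(s)=\max\{i:a\in S_{u_i}(s)\}$. Let $\zeta$ be the first time at which $I=r$ or $m_{u_i}>2\kappa K'$ for some $i<r$. Before $\zeta$, the index $I$ increases at rate at least $q=1/(2\kappa K')$. Thus $2^{-I(s)}e^{qs/2}$, stopped at $\zeta$, is a supermartingale. Since $qt/2=c_1R/(4\kappa^3)\ge2r$,
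$$\mathbb P(\zeta>t)\le2^re^{-qt/2}\le e^{-r}.$$
Together with (6), this gives $\mathbb P(\tau_a(v)>t)\le Ce^{-\sqrt r/3}$. ∎

### B.3 Proof of Theorem 3

Use the time variable $\theta=t/k$. For $o\in A\subseteq V$, let $x_{o,A}(\theta)$ be the fraction of the $k$ labels of origin $o$ that are stored at exactly the nodes of $A$. The vector $x$ lies in a product of simplices $\mathcal S$. On all of $\mathcal S$,
$$y_u(x):=\sum_o\sum_{A\ni u}x_{o,A}\ \ge1,$$
because the term $o=u$ equals 1. Along the process, $y_u(x)=m_u/k$.

In the time $\theta$, a label stored on $A$ passes to $A\cup\{w\}$, for $w\notin A$, at rate
$$\sum_{u\in A,\ u\sim w}\frac1{y_u(x)} .$$
Let $\Phi(x)$ be the drift of $x$ defined by these rates. It is independent of $k$ and Lipschitz on $\mathcal S$, and
$$x(\theta)=x(0)+\int_0^\theta\Phi(x(\theta'))\,d\theta'+\mathcal M(\theta)$$
with $\mathcal M$ a martingale. Activations occur at rate $k|E|$, and each changes $x$ by at most $4/k$ in $\ell_1$ norm. By Doob's inequality, $\mathbb E\sup\|\mathcal M\|^2=O(1/k)$ on bounded intervals. By Grönwall's inequality, $x(\theta)$ converges in probability to $x^*(\theta)$ for any $\mathcal S$-valued solution of $\dot x^*=\Phi(x^*)$ with $x^*(0)=x(0)$.

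We exhibit such a solution. By lack of memory, the set $\mathcal B_o(s)=\{v:T(o,v)\le s\}$ is a Markov chain that jumps from $A$ to $A\cup\{w\}$ at rate $|\{u\in A:u\sim w\}|$. Put $s(\theta)=\Theta^{-1}(\theta)$ and
$$x^*_{o,A}(\theta)=\mathbb P\big(\mathcal B_o(s(\theta))=A\big).$$
Since $T$ is symmetric and $G$ is vertex-transitive, every node $u$ satisfies
$$y_u(x^*(\theta))=\sum_o\mathbb P\big(T(u,o)\le s(\theta)\big)=\varphi(s(\theta))=1/s'(\theta).$$
The forward equation of $\mathcal B_o$ and the chain rule then give $\dot x^*=\Phi(x^*)$.

Labels with the same origin are exchangeable, so
$$\mathbb P(\tau_a(v)\le k\theta)=\mathbb E\sum_{A\ni v}x_{o,A}(\theta)\ \longrightarrow\ \mathbb P\big(\Theta(T(o,v))\le\theta\big).$$
The variables $\tau_a(v)/k$ are uniformly integrable, by the domination noted at the start of Appendix A. Therefore
$$\frac1{k^2}\sum_a\mathbb E\,\tau_a(v)\to\sum_o\mathbb E\,\Theta(T(o,v))=\int_0^\infty\varphi(s)\sum_o\mathbb P(T(o,v)>s)\,ds,$$
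and the inner sum equals $n-\varphi(s)$. ∎

### B.4 Proof of Theorem 4

(i) Take nodes $v_1,v_2$ at distance $D$, and let $A_i=B(v_i,D/4)$. These sets are at distance at least $D/2$ from each other. By doubling, every ball of radius $D/4$ has at least $n/\kappa^2$ nodes.

Consider the two samples $X^\pm=\mathbb I_{A_1}\pm\mathbb I_{A_2}$. Their kernel values agree on all pairs except those with one node in $A_1$ and the other in $A_2$, where they are $0$ and $2$ respectively. The two $U$-statistics thus differ by $4|A_1||A_2|/n^2\ge4\kappa^{-4}$.

A node can store such a pair only if some label has reached distance $r=\lceil D/4\rceil$ from its origin. For $t\le c_1nD/(4\kappa^2)$, inequalities (4) and (1) bound the probability of this event by
$$nC_1e^{-\sqrt D/4}\le Ce^{-\sqrt D/5}.$$

The motion of the labels does not depend on the data, so we may run both samples with the same randomness. Outside the event above, $Z$ takes the same value on both, and is at distance at least $2\kappa^{-4}$ from one of the two targets. The two error probabilities therefore sum to at least $1-Ce^{-\sqrt D/5}$.

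(ii) Lemma 2 with $M=n$ and $r=D$ gives $\mathbb P(m_v(4nD)<n)\le n2^{D}e^{-2D}\le ne^{-D}$. Take a union bound over $v$. ∎

## C Proof of Proposition 5

Let $Y_u(i)$ be the auxiliary observation at $u$ after $i$ swaps, and put $g_u(i)=H(X_u,Y_u(i))$. Let $P_i$ be the projection that averages the two coordinates of the $i$-th selected edge. Synchronous GoSta [4] is the recursion $iZ(i)=P_i\big((i-1)Z(i-1)+g(i-1)\big)$, so
$$Z(j)=\frac1j\sum_{i=0}^{j-1}P_j\cdots P_{i+1}\,g(i).$$
Write $\bar Z(j)$ for the mean of its coordinates.

*Disagreement between nodes.* Let $\gamma$ be the spectral gap of $L$ divided by $2|E|$. For $x\perp\mathbf 1$,
$$\mathbb E\|P_ix\|^2=x^\top\big(I-L/(2|E|)\big)x\le(1-\gamma)\|x\|^2 .$$
The vector $g(i)$ is independent of $P_{i+1},\dots,P_j$ and has norm at most $\sqrt n$. Minkowski's inequality and $\sum_{i\ge0}(1-\gamma)^{i/2}\le2/\gamma$ give
$$\frac1n\,\mathbb E\|Z(j)-\bar Z(j)\mathbf 1\|^2\le\frac4{(\gamma j)^2}.\tag{7}$$

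*Error of the network mean.* Put $Q=I-L/|E|$ and $\bar h_u=\frac1n\sum_wH(X_u,X_w)$. Let
$$\delta_i=\max_u\sum_w|Q^i(u,w)-1/n|,\qquad\Gamma=\sum_{i\ge0}\delta_i .$$
For $i'\ge i$, the conditional mean of $g_u(i')$ given the first $i$ edges is $\sum_wQ^{i'-i}(u,w)H(X_u,Y_w(i))$. Since $Y(i)$ is a permutation of the sample, this is within $\delta_{i'-i}$ of $\bar h_u$.

Expanding the square and using $|g_u-\bar h_u|\le2$, we get
$$\mathbb E\Big(\frac1j\sum_{i<j}g_u(i)-\bar h_u\Big)^2\le\frac{4\Gamma}j .$$
The matrices $P_i$ preserve the mean of the coordinates. Jensen's inequality over $u$ therefore yields
$$\mathbb E\big(\bar Z(j)-\hat U_n(H)\big)^2\le4\Gamma/j.\tag{8}$$

*The torus.* Here $|E|=dn$. The eigenvalues of $L$ are indexed by the integer vectors $\xi\in(-N/2,N/2]^d$ and equal
$$\sum_{l=1}^d4\sin^2(\pi\xi_l/N)\in\big[\,16\|\xi\|^2/N^2,\ 4d\,\big].$$
Thus $\gamma\ge8/(dnN^2)$, and $Q$ has nonnegative spectrum because $n\ge4$. By the Cauchy–Schwarz inequality and transitivity,
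$$\delta_i^2\le\operatorname{tr}Q^{2i}-1\le\sum_{\xi\in\mathbb Z^d\setminus\{0\}}e^{-32i\|\xi\|^2/(dnN^2)}.$$
Use this for $i\ge nN^2$, and $\delta_i\le2$ otherwise, to obtain $\Gamma\le C_dnN^2$.

Adding (7) and (8) proves the proposition for $j\ge nN^2$. For smaller $j$ it follows from $|Z_v(j)-\hat U_n(H)|\le2$. ∎
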